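# Can a Correct Partition Hurt? The Worst-Case Risk of Partitioned Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned Least Squares lets a practitioner declare that the coefficients in each of $K$ groups of features share a sign, without saying which sign. We ask how much accuracy can be lost when the declaration is true. With $M$ features and Gaussian noise, ordinary least squares has normalized prediction risk $M$. We show that with a single group the worst-case risk of Partitioned Least Squares is $M+\Theta(\sqrt{\ln M/\ln\ln M})$, while a second group makes it double: for every partition into $2\le K=o(M)$ groups of at least two features, it is $2M+(1+o(1))\sqrt{8\ln 2\cdot KM}+O(\sqrt{M\ln M})$. We also show that the doubling is avoidable. When the noise level is known, a one-line change to the exact algorithm gives a model of the same form with risk at most $M+3K$. For large $K$, no method returning such a model can guarantee an excess of smaller order than $K$.

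**Keywords:** Least Squares, Interpretability, Non-convex Constraints, Prediction Risk

## 1 Introduction

Constraints are one of the simplest ways to bring domain knowledge into a regression. When the constraint is convex and true, they are also safe: projecting on a convex set never increases the distance from a point of that set, so the constrained fit is at least as accurate as ordinary least squares.

Esposito, Cerrato and Locatelli [1] introduced a model, PartitionedLS, for a different kind of knowledge. A chemist may know that all the descriptors of one property act in the same direction, and leave it to the data to decide the direction. The resulting constraint is not convex. The authors solve the problem exactly by running one non-negative least squares fit for each choice of the signs. In their experiments the correct partition improves on least squares on artificial data, whereas a partition supplied by experts performs poorly on a collinear dataset.

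In this paper we ask whether PartitionedLS can lose to least squares when the partition is exactly right and the optimization is exact, and by how much. The triangle inequality shows that a true constraint multiplies the squared error by at most $4$, and for general closed sets this cannot be improved. For PartitionedLS with few groups, we prove that the factor tends to $1$ if there is one group and to $2$ otherwise.

Sign constraints have been studied before. Meinshausen [2] gives error bounds when the signs are known, and the cooperative Lasso [3] encourages a common sign within groups through a convex penalty. In our case the signs are chosen by a discrete search, and this search causes the loss.

Another line of work concerns projections on non-convex sets. Hansen and Sokol [4] describe how non-convexity biases the usual estimate of the risk. Janson, Fithian and Hastie [5] show that the degrees of freedom can be unbounded, by placing the mean outside the model. We keep the mean inside the model and bound the risk from both sides. A classical example in this setting is Hammersley's estimator of an integer mean [6], which we use in Section 5.

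Closest in spirit are two recent papers on harmful true constraints. Al-Ghattas [7] shows that replacing a convex constraint by a smaller one can increase the risk, although both risks remain below that of least squares. Freyberger and Kappenberg [8] show that projection can increase the risk when the loss uses a metric different from that of the projection. Here the two metrics coincide, and the comparison is with no constraint at all.

Finally, our remedy belongs to the family of Mallows' $C_p$ [9] and of selection by unbiased risk estimation, analyzed for Lipschitz estimators by Bellec and Zhang [10]. We use a lighter penalty, which gives a remainder independent of $M$ in the comparison with least squares.

We provide the following results, which to our knowledge are new:

- the worst-case risk for $2\le K=o(M)$, including the sharp second-order term when $K/\ln M\to\infty$ (Theorems 1 and 2);
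- a proof that any factor below $2$ occurs at a condition number independent of $M$ (Theorem 3);
- the exact order of the worst-case excess risk for a single group (Theorem 4);
- an algorithm with excess risk at most $3K$, and a lower bound of the same order for all methods (Theorems 5 and 6).

## 2 Model description

**Table 1.** Notation

| Symbol(s) | Definition |
|---|---|
| $P$, $K$, $M$ | the partition, the number of groups, the number of features |
| $O_b$ | for $b\in\{-1,1\}^K$, the vectors $w$ with $b_kw_j\ge0$ whenever feature $j$ is in group $k$ |
| $S$ | the union of the sets $O_b$ |
| $\Pi_T(y)$ | the point of $T$ nearest to $y$ |
| $g$, $\phi$, $Q$ | a standard Gaussian vector, the normal density, the normal upper tail |
| $c$, $C$ | positive absolute constants, which may change between occurrences |

We observe $y=Xw^\star+\sigma g$, where $X$ is a fixed $N\times M$ matrix of rank $M$. PartitionedLS writes the coefficient of feature $j$ in group $k$ as $\alpha_j\beta_k$, where the $\alpha_j$ are non-negative and sum to one in each group. This amounts to minimizing $\|Xw-y\|^2$ over $w\in S$. We call the partition *correct* if $w^\star\in S$.

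**Definition 1.** The *risk* of an estimator $\hat w$ is $\sigma^{-2}\mathbb E\|X\hat w-Xw^\star\|^2$. We write $R(P)$ for the supremum of the risk of PartitionedLS over all $X$ of rank $M$ and all $w^\star\in S$.

Least squares has risk $M$. By rescaling and restricting to the column space of $X$, we may take $\sigma=1$ and $N=M$. We set $\theta=Xw^\star$. The error of PartitionedLS is then the point of $XS-\theta$ nearest to $g$. This point is almost surely unique, as it is for every closed set.

**Remark 1.** A group with one feature, such as the intercept, is unconstrained. It can be projected out and adds exactly $1$ to the risk. We therefore assume throughout that each group has at least two features.

We use the following standard facts. For a closed convex set $T$ and $v\in T$, we have $\langle y-\Pi_Ty,v-\Pi_Ty\rangle\le0$. The residual $e(y)=y-\Pi_Ty$ is half the gradient of $\operatorname{dist}(y,T)^2$ and satisfies
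$$\|e(y)-e(y')\|^2\le\langle e(y)-e(y'),y-y'\rangle. \tag{1}$$
If $T$ is a cone, $e(y)$ lies in the polar cone and is orthogonal to $\Pi_Ty$.

A $1$-Lipschitz function $f$ of $g$ has variance at most $1$ and satisfies $\mathbb P(f-\mathbb Ef>t)\le e^{-t^2/2}$. For integrable, locally Lipschitz $f$, Pisier's inequality [11] gives
$$\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\;\mathbb E\|\nabla f\|. \tag{2}$$

The next two lemmas control a fit whose signs may be wrong.

**Lemma 1.** *Let $T$ be closed and convex. Write $\Pi_T(0)=ru$, where $r\ge0$ and $u$ is a unit vector, or $u=0$ if $r=0$. Then $e=g-\Pi_Tg$ satisfies $\langle g,e\rangle\ge-\|e\|\langle u,g\rangle$.*

*Proof.* Let $p=\Pi_Tg$. Since $\langle u,p\rangle\ge r$, we have $\|e\|\ge r-\langle u,g\rangle$. Since $ru\in T$, we have $\langle p,e\rangle\ge\langle ru,e\rangle\ge-r\|e\|$. Hence $\langle g,e\rangle\ge\|e\|(\|e\|-r)\ge-\|e\|\langle u,g\rangle$. ∎

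**Lemma 2.** *Fix $b$ and $v\in\mathbb R^M$. Let $e$ be the residual of the projection of $v+g$ on $XO_b$, and let $z$ be the number of zero coefficients of that projection. Then $e$ lies in the span of $z$ rows of $X^{-1}$, $\mathbb E\langle g,e\rangle=\mathbb Ez$, and for $t>0$*
$$\mathbb E\exp\left(z\ln(1+t)-t\langle g,e\rangle-\tfrac{t^2}{2}\|e\|^2\right)\le1. \tag{3}$$

*Proof.* By complementary slackness, $X^\top e$ is supported on the zero coefficients, which gives the first claim. The points having a given set of zero coefficients form a convex set, on which $e$ is the orthogonal projection of $v+g$ on a fixed subspace of dimension $z$. Thus the Jacobian of $e$ is almost everywhere an orthogonal projector of rank $z$. Stein's identity gives the second claim, as in [12].

By (1), the map $g\mapsto g+te$ is Lipschitz and injective, and its Jacobian determinant is $(1+t)^z$. By a change of variables, the left side of (3) is the Gaussian measure of its image. ∎

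The last step is the finite-dimensional form of the change of measure for monotone shifts [13].

## 3 Two or more groups

### 3.1 An upper bound

**Theorem 1.** *For every partition, $R(P)\le3M$ and*
$$R(P)\le2M-K+2\sqrt{(M-K)(2K\ln2+1)}.$$

*Proof.* Let $p$ be the error and let $f=\|g-p\|$. Let $u_b$ be the vector given by Lemma 1 for the set $XO_b-\theta$. Since $p$ is the projection of $g$ on one of these sets,
$$\|p\|^2=\|g\|^2+f^2-2\langle g,g-p\rangle\le\|g\|^2+f^2+2fZ,\qquad Z=\max_b\langle u_b,g\rangle_+ .$$
Fixing $\alpha$ at its true value and letting $\beta$ vary gives a $K$-dimensional subspace of $XS$ that contains $\theta$. Hence $\mathbb Ef^2\le M-K$. Moreover,
$$\mathbb EZ^2\le\int_0^\infty\min(1,2^{K-1}e^{-s/2})\,ds=2(K-1)\ln2+2\le\min(2K\ln2+1,\,2K).$$
Both claims follow by Cauchy–Schwarz, the first because $2\sqrt{2K(M-K)}\le M+K$. ∎

### 3.2 A matching construction

To attain this bound we need two things. Near the truth the model should be thin, so that the correct signs leave a residual of length about $\sqrt M$. Some wrong signs should instead fit all the noise, at the price of a bias of almost the same length. We describe such designs by writing the coefficients as affine functions of the error.

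**Definition 2.** Let $n\le M$ and let $\ell:\mathbb R^n\to\mathbb R^M$ be affine with $\ell(0)\in S$. Its *slice* is $T=\ell^{-1}(S)$. A point of $T$ is *regular* if it lies in some $\ell^{-1}(O_b)$ whose $M$ defining inequalities can be satisfied strictly and simultaneously.

For small $\epsilon>0$, the map $(\zeta,\zeta')\mapsto\ell(\zeta)+\epsilon(\zeta,\zeta')$ is an affine bijection of $\mathbb R^n\times\mathbb R^{M-n}=\mathbb R^M$. Let $X_\epsilon$ be the inverse of its linear part, and let $T_\epsilon$ be the preimage of $S$. Then $T_\epsilon=X_\epsilon S-X_\epsilon\ell(0)$.

**Lemma 3.** *Let $p=\Pi_Tg$, with $g$ standard Gaussian in $\mathbb R^n$. Then*
$$R(P)\ge\mathbb E\left[(M-n+\|p\|^2)\,\mathbf 1\{p\text{ is regular}\}\right].$$

*Proof.* Use the design $X_\epsilon$ with $w^\star=\ell(0)$, and let $p_\epsilon$ be the point of $T_\epsilon$ nearest to the noise $(g,g')$. These points are bounded, because $0\in T_\epsilon$. Their limit points as $\epsilon\to0$ lie in $T\times\mathbb R^{M-n}$.

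If $p$ is regular, by convexity there are points $\zeta$ arbitrarily close to $p$ at which all its inequalities are strict. For each of them, $(\zeta,g')\in T_\epsilon$ when $\epsilon$ is small. Every limit point is therefore within distance $\|g-p\|$ of $(g,g')$, and so almost surely equals $(p,g')$. Fatou's lemma concludes the proof. ∎

Now let $K\ge2$. Choose integers $q\ge0$ and $B\ge1$ with $qB\le K-2$, taking $B=1$ if $q=0$. Order the groups by increasing size. We call the first group the *master*, the next $qB$ the *switches*, and the rest the *anchors*. The switches are split into blocks $I_1,\dots,I_B$ of size $q$.

The variables of the slice are:

- $n_a=1+qB+B$ *auxiliary* variables, namely $\tau$, one $s_k$ per switch and one $\eta_i$ per block;
- a variable $\xi_{i,v}$ for each $i\le B$ and $v\in\{-1,1\}^{I_i}$;
- a variable $x_j$ for each *remaining* feature in Table 2.

**Table 2.** The components of $\ell$

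| Group | Distinguished features | Each remaining feature $j$ |
|---|---|---|
| master | $-\tau$ and $1-\tau$ | $x_j-M\tau$ |
| switch $k$ | $s_k-\tau$ and $s_k+1$ | $x_j+Ms_k$ |
| anchors | the constant $1$ in each anchor, and the functions (4)–(6) | $x_j+M\tau$ |

Each of the following functions occupies one feature of some anchor. The number $r>0$ will be fixed later.
$$\tau,\qquad2\tau\pm s_k,\qquad M^2\tau-\textstyle\sum_jx_j, \tag{4}$$
$$\xi_{i,v}-M\eta_i+M\textstyle\sum_{k\in I_i}(1-v_ks_k), \tag{5}$$
$$M\textstyle\sum_i\eta_i-r\sqrt B\,\tau. \tag{6}$$
Because of the constants $1$, these functions are non-negative on $T$. The purpose of (5) is to let $q$ signs select one of $2^q$ coordinates, an idea borrowed from logarithmic formulations in integer programming [14]. Selecting one coordinate per block is the structure of sparse superposition codes [15].

There are $3+2qB+2^qB\le5\cdot2^qB$ functions in (4)–(6). We call $(q,B)$ *admissible* if the anchors have room for them and $2^qB\le M/1000$. In that case the number of remaining features is
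$$m=M-K-4-3qB-2^qB\ge M/3,$$
and the slice has dimension $n=n_a+2^qB+m\le M$.

**Theorem 2.** *For every partition with $K\ge2$,*
$$R(P)\ge2M-K-C\sqrt{M\ln M}.$$
*For every $\varepsilon\in(0,1)$ there are $\delta,C_\varepsilon>0$ such that, if $2\le K\le\delta M$,*
$$R(P)\ge2M+(1-\varepsilon)\sqrt{8\ln2\cdot KM}-C_\varepsilon\sqrt{M\ln M}.$$

*Proof.* We may assume that $M$ is large. We fix an admissible pair, note that $\ell(0)\in S$, and describe $T$ according to the sign of the master.

If the master is positive, then $\tau\le0$, and (4) forces $\tau=0$ and $s=0$. All groups are then positive, so $x\ge0$, and the last function in (4) forces $x=0$.

If the master is negative, then $\tau\ge1$, and each switch satisfies $b_ks_k\ge1$. We call such points *far*. They have three properties.

1. They satisfy $\|\xi\|\ge r$. Indeed, let $v^i$ be the signs of the switches in block $i$. Then (5) gives $M\eta_i\le\xi_{i,v^i}$, and (6) gives $\sum_i\xi_{i,v^i}\ge r\sqrt B$.
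2. They remain in $T$ if $x$ is replaced by any vector with $\|x\|_\infty\le M$.
3. They are regular. To see this, take $\tau=2$, $s_k=3b_k$, $x=0$, the $\eta_i$ large, and the $\xi_{i,v}$ much larger.

Split the noise into parts $g_a,g_\xi,g_x$ according to the three kinds of variables. Let $H_q$ be the expected maximum of $2^q$ independent standard normal variables. Recall that $H_q\le\sqrt{2q\ln2}$, and that the ratio of the two sides tends to $1$. The function $\psi=B^{-1/2}\sum_i\max_v(g_\xi)_{i,v}$ is $1$-Lipschitz with mean $\sqrt BH_q$.

Set $t=2\sqrt{\ln M}$ and $h=\sqrt m-1-t$. With probability at least $1-5M^{-2}$,
$$\|g\|_\infty\le\sqrt M,\quad\|g_x\|\ge h,\quad\|g_a\|\le\sqrt{n_a}+t,\quad|\psi-\sqrt BH_q|\le t. \tag{7}$$
We choose
$$D=\sqrt{h^2-7n_a-4t^2}=\sqrt m-O(t+n_a/\sqrt M),\qquad r=\sqrt BH_q-t+D.$$
Under (7) we have $|r-\psi|\le D$, and we construct a far point as follows. Let $v^i$ maximize $(g_\xi)_{i,v}$. Take $\tau=1$, $s=v^i$ on block $i$, and $x=g_x$. Obtain $\xi$ from $g_\xi$ by adding $(r-\psi)/\sqrt B$ to each entry $(i,v^i)$, and set $\eta_i=\xi_{i,v^i}/M$.

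Function (6) vanishes at this point, and so does (5) for $v=v^i$. The other instances of (5) are at least $2M-4\sqrt M>0$. So the point lies in $T$. Its auxiliary variables lie in $[-1,1]$, hence its squared distance from $g$ is at most
$$D^2+2n_a+2\|g_a\|^2\le D^2+6n_a+4t^2<h^2.$$

Points with $x=0$ are at distance at least $h$ from $g$. The nearest point $p$ is therefore far, and by property 2 its $x$ part equals $g_x$. Thus $p$ is regular and $\|p\|^2\ge r^2+h^2$. Lemma 3 gives $R(P)\ge(1-5M^{-2})(M-n+r^2+h^2)$. Since $n_a\le2^{q+1}B$ and $\sqrt BH_q\le\sqrt M$, this reads
$$R(P)\ge2M-K+2H_q\sqrt{mB}-C\left(2^qB+\sqrt{M\ln M}\right). \tag{8}$$

It remains to choose the parameters. The anchors are the largest groups, so $K'$ anchors have room for at least $K'M/(2K)$ functions. Hence $(q,B)=(0,1)$ is admissible, which proves the first claim.

For the second claim, fix $q\ge1$ with $H_q\ge(1-\varepsilon/4)\sqrt{2q\ln2}$. If $K<8q/\varepsilon$, the first claim suffices. Otherwise take $B=\lfloor(1-\varepsilon/4)K/q\rfloor$. Then $qB\ge(1-\varepsilon/2)K$ and $K'\ge\varepsilon K/8$, so the pair is admissible for small $\delta$. Furthermore,
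$$2H_q\sqrt{mB}\ge(1-3\varepsilon/4)\sqrt{m/M}\,\sqrt{8\ln2\cdot KM},\qquad K+2^qB\le2^{q+1}\sqrt\delta\sqrt{KM}.$$
As $m/M\to1$ when $\delta\to0$, the claim follows from (8). ∎

### 3.3 Bounded condition number

The designs $X_\epsilon$ are nearly singular. The next result shows that the leading factor does not require the conditioning to deteriorate with $M$.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there is a $\kappa$ with the following property. For two groups of equal size and all large $M$, some design with condition number at most $\kappa$ and some $w^\star\in S$ give risk at least $(2-4\eta)M$.*

*Proof.* Use coordinates $(\tau,\xi,x)\in\mathbb R\times\mathbb R\times\mathbb R^{M-2}$ for the error, and let $r=(1-\eta)\sqrt M$. Let $D$ be the linear map that multiplies the all-ones vector by $\epsilon\in(0,1)$ and fixes its orthogonal complement.

The first group has one coefficient $r-\tau$, and the second has one coefficient $M+\xi$. The other coefficients are $v_j=(Dx)_j\mp\Lambda\tau/\sqrt M$, with the minus sign in the first group. The vector $w^\star$ is their value at the origin. The condition number is at most $(1+\Lambda)^2/\epsilon$. All the following statements hold with probability tending to one.

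Let $\tilde x$ be $g_x$ clipped to $[-\Lambda/4,\Lambda/4]$, with $\Lambda=\Lambda(\eta)$ so large that $\|\tilde x-g_x\|^2\le\eta^2M$. Since $\|D\tilde x\|_\infty\le\Lambda/2$, the point $(r,g_\xi,\tilde x)$ is feasible. The error $p$ therefore satisfies
$$\|g-p\|^2\le(r-g_\tau)^2+\eta^2M<(1-\eta/2)M. \tag{9}$$

Since $\|p\|\le2\|g\|\le3\sqrt M$, the second group is positive at $p$. Suppose the first is positive too. Then $v\ge0$, $\sum_jv_j=\epsilon\sum_jx_j\le3\epsilon M$, and $\|v\|\le3(1+\Lambda)\sqrt M$. The vector $p-(0,0,v)$ has norm $O(\sqrt M)$ and lies in a fixed four-dimensional subspace. Hence, for any fixed $u>0$,
$$\langle g,p\rangle\le3\epsilon uM+3(1+\Lambda)\sqrt M\,\|(g_x-u)_+\|+o(M).$$
Choosing $u$ large and then $\epsilon$ small makes this at most $\eta M/5$. This contradicts (9), because $\|g-p\|^2\ge\|g\|^2-2\langle g,p\rangle$.

So the first group is negative and $p_\tau\ge r$. Then (9) gives $\|p_x-g_x\|^2\le\eta^2M$, and $\|p\|^2\ge(2(1-\eta)^2-o(1))M$. ∎

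## 4 A single group

With one group, the model consists of a cone and its negative. We show that this symmetry almost makes the constraint safe.

**Theorem 4.** *If $K=1$ and $M$ is large, then*
$$c\sqrt{\frac{\ln M}{\ln\ln M}}\le R(P)-M\le C\sqrt{\frac{\ln M}{\ln\ln M}}.$$

*Proof of the lower bound.* Let $n=M-1$. Define $L,\rho,\delta,\kappa$ by
$$nQ(L)=1,\qquad18\rho^2\ln\rho=L^2,\qquad\delta=\frac{6\ln\rho}{L},\qquad\kappa=\frac{\rho}{L+\delta}.$$
Since $L^2\sim2\ln M$, the number $\rho$ has the order in the statement. We also have $\delta^2=2\rho^{-2}\ln\rho$ and $3\kappa\delta\le1/\rho$.

In terms of the error $(x_0,\dots,x_n)$, let the coefficients be $x_0+\rho$ and $x_0-\kappa x_j$ for $1\le j\le n$. Then $w^\star=(\rho,0,\dots,0)$, and the feasible errors form the union of
$$T_+=\{x_0\ge-\rho,\ x_0\ge\kappa x_j\ \forall j\ge1\},\qquad T_-=\{x_0\le-\rho,\ x_0\le\kappa x_j\ \forall j\ge1\}.$$

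Let $p$ be the feasible point nearest to $g$, and let $f=\|g-p\|$. The excess loss is
$$Y=\|p\|^2-\|g\|^2=-f^2-2\langle p,g-p\rangle.$$
If $p\in T_-$, or if $p\in T_+$ and $p_0\ge0$, then $2p$ lies in the same set, so $Y\ge-f^2$. For any $p\in T_+$, the point $2p+(\rho,0,\dots,0)$ lies in $T_+$. Hence $Y\ge-f^2-2\rho f$ in all cases.

Let $G$ be the event that $|g_0|\le\rho$, that $\max_{j\ge1}|g_j|\le L+\delta$, and that at least $\rho^6/4$ of the $g_j$ with $j\ge1$ exceed $L-\delta$. The inequality $Q(x+\delta)\le e^{-x\delta}Q(x)$ gives $nQ(L+\delta)\le\rho^{-6}$ and $nQ(L-\delta)\ge\rho^6/2$. By a union bound and Chebyshev's inequality, $\mathbb P(G^c)=O(\rho^{-6})$.

On $G$, the nearest point of $T_-$ is $(-\rho,g_1,\dots,g_n)$, at distance $\rho+g_0$. The distance from $T_+$ is at most $\rho-g_0\le2\rho$. A point of $T_+$ with $x_0\le\kappa(L-2\delta)$ is at squared distance at least $\rho^6\delta^2/4>4\rho^2$. The nearest point of $T_+$ therefore has $x_0>\kappa(L-2\delta)\ge\rho-1/\rho$, and it is at distance more than $\rho-1/\rho-g_0$.

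Consequently, on $G$ the set $T_-$ wins whenever $g_0<-a$, where $a=1/(2\rho)$, and
$$Y\ge W:=(\rho^2-g_0^2)\mathbf 1\{g_0<-a\}-(\rho-g_0)^2\mathbf 1\{g_0\ge-a\}.$$
A direct computation gives
$$\mathbb EW=2\rho\phi(a)-\rho^2\,\mathbb P(|g_0|\le a)-1\ge\rho/\sqrt{2\pi}-O(1).$$
Finally, $f\le|g_0|+\kappa\max_{j\ge1}|g_j|$, so $\mathbb Ef^4=O(\rho^4)$. By Cauchy–Schwarz, $G^c$ contributes $O(1/\rho)$ to the expectations of $|W|$ and of $f^2+2\rho f$. Thus $\mathbb EY\ge\rho/\sqrt{2\pi}-O(1)$. ∎

*Proof of the upper bound.* We may assume that $\theta\in\Omega=X\mathbb R_+^M$. For $s\in[-1,1]$, let $e_s$ be the residual of the projection of $g-s\theta$ on $\Omega$, and put
$$F_s=\|e_s\|^2,\qquad\mu_s=-\langle\theta,e_s\rangle\ge0,\qquad n_s=\langle g,e_s\rangle=F_s-s\mu_s.$$
By the facts in Section 2, $dF_s/ds=2\mu_s$ and
$$\|e_{s'}-e_s\|^2\le(s'-s)(\mu_{s'}-\mu_s). \tag{10}$$
So $F_s$ and $\mu_s$ are non-decreasing in $s$.

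Let $\Gamma=F_1-F_0$. The number $F_1$ is the maximum of $2\langle v,g-\theta\rangle-\|v\|^2$ over the polar cone, attained at $e_1$. Comparing with $v=e_0$ and using strong concavity gives $\|e_1-e_0\|^2\le\Gamma$. Since $\nabla\Gamma=2(e_1-e_0)$, the function $\sqrt\Gamma$ is $1$-Lipschitz.

Let $d_\pm(g)=\operatorname{dist}(g\pm\theta,\Omega)$, so that $d_+^2=F_{-1}\le F_1=d_-^2$. Put $\rho=\mathbb Ed_+\le\sqrt M$.

*Step 1: pairing $g$ with $-g$.* The wrong sign strictly wins at noise $-g$ exactly when $g$ belongs to $A=\{d_-(g)<d_+(-g)\}$. Since $d_+\le d_-$, the sets $A$ and $-A$ are disjoint. Let $U$ be the complement of their union.

For $g\in A\cup U$, the loss at noise $g$ is $\|g-e_{-1}\|^2\le\|g\|^2-d_+^2$. For $g\in A$, the loss at noise $-g$ is $\|g-e_1\|^2=\|g\|^2+d_-^2-2n_1$. The excess $\mathcal E$ of the risk over $M$ therefore satisfies
$$\mathcal E\le\mathbb E[\mathbf 1_A(d_-^2-d_+^2)]-2\mathbb E[\mathbf 1_An_1]-\mathbb E[\mathbf 1_Ud_+^2].$$

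Since $d_+$ has variance at most $1$, the first term is at most $\mathbb E|d_+(-g)^2-d_+(g)^2|\le4(\rho+1)$. Lemma 1, applied to $\theta+\Omega$, gives $n_1\ge-d_+(-g)|\langle u,g\rangle|$ on $A$. Hence
$$\mathcal E+\mathbb E[\mathbf 1_Ud_+^2]+2\mathbb E[\mathbf 1_A(n_1)_+]\le6(\rho+1). \tag{11}$$

It now suffices to prove $\rho^2\ln\rho\le C\ln M$, assuming that $\mathcal E\ge0$ and that $\rho$ exceeds a large constant. By (11) and Chebyshev's inequality, $\mathbb P(U)\le C/\rho$. Cauchy–Schwarz then gives $\mathbb E[\mathbf 1_Ud_+]\le C$. Also $\mathbb P(A)=(1-\mathbb P(U))/2\ge0.4$, so (11) and Markov's inequality give
$$\mathbb P(A\cap\{n_1\le C\rho\})\ge0.3. \tag{12}$$

*Step 2: $\Gamma$ is typically bounded.* Let $h(g)=d_+(g)^2-d_+(-g)^2$ and $\psi(g)=\min(\sqrt{\Gamma(g)},\sqrt{\Gamma(-g)})$. On $A$ we have $-h>d_-^2-d_+^2\ge\Gamma$. So $|h|>\psi^2$ outside $U$.

Let $\tilde h$ be $h$ clipped to $[-\psi^2,\psi^2]$. It is odd and locally Lipschitz, and almost everywhere
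$$\|\nabla\tilde h\|\le2\psi+2\cdot\mathbf 1_U\,(d_+(g)+d_+(-g)).$$
By (2), $\mathbb E|\tilde h|\le C(1+\mathbb E\psi)$.

On the other hand, with probability at least $1/2$ we have both $g\notin U$ and $\psi\ge\mathbb E\psi-2$. So $\mathbb E|\tilde h|\ge(\mathbb E\psi-2)_+^2/2$. It follows that $\mathbb E\psi\le C$, and then $\mathbb E\sqrt\Gamma\le\mathbb E\psi+2\le C$. Thus $\Gamma\le C$ with probability at least $0.95$.

*Step 3: fixing the noise.* Let $\omega=1/(1000\ln M)$, $J=\lfloor\frac12\log_2\rho\rfloor$ and $s_i=1-i\omega$ for $0\le i\le J$. Since $\rho\le\sqrt M$, all the $s_i$ are at least $1/2$. Let $z_i$ be the number of zero coefficients at $s_i$. We claim that some $g\in A$ has $n_1\le C\rho$, $\Gamma\le C$, and the following three properties.

- (a) Both $d_+(g)$ and $d_+(-g)$ lie in $[\rho/2,2\rho]$. As $g\in A$, this implies $\rho^2/4\le F_s\le4\rho^2$ for all $s$.
- (b) For every $k$, the projection of $g$ on the span of any $k$ rows of $X^{-1}$ has squared norm at most $20k\ln M$.
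- (c) For every $i\le J$, $z_i\le2(n_{s_i})_++F_{s_i}/\rho+2\rho\ln\rho$.

Indeed, (a) fails with probability at most $8/\rho^2$. Since $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$, (b) fails with probability at most $\sum_{k\ge1}(\sqrt2M^{-4})^k$. By (3) with $t=1/\rho$ and Markov's inequality, (c) fails with probability at most $(J+1)/\rho$. The claim now follows from (12) and Step 2. We fix such a $g$.

*Step 4: $n_s$ cannot change quickly.* Let $\nu_i=\max(n_{s_i},3\rho\ln\rho)$. Then $\nu_0=3\rho\ln\rho$, and $z_i\le3\nu_i$ by (a) and (c). We show that $\nu_{i+1}\le2\nu_i$.

Suppose not. Then $\Delta=n_{s_{i+1}}-n_{s_i}\ge\nu_{i+1}/2\ge\Gamma$, and $z_i+z_{i+1}\le9\Delta$. From $n_s=F_s-s\mu_s$ we get
$$\Delta\ge-\Gamma+\tfrac12(\mu_{s_i}-\mu_{s_{i+1}}).$$
By (10), the vector $v=e_{s_{i+1}}-e_{s_i}$ therefore has $\|v\|^2\le4\omega\Delta$. By Lemma 2 it lies in the span of at most $9\Delta$ rows of $X^{-1}$. Property (b) gives the contradiction
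$$\Delta^2=\langle g,v\rangle^2\le180\Delta\ln M\cdot4\omega\Delta=0.72\,\Delta^2.$$

Hence $n_{s_J}\le2^J\nu_0\le3\rho^{3/2}\ln\rho\le\rho^2/8$, and so $\mu_{s_J}\ge F_{s_J}-n_{s_J}\ge\rho^2/8$. Finally,
$$C\ge\Gamma\ge2\int_{s_J}^1\mu_s\,ds\ge J\omega\rho^2/4,$$
which is the required bound $\rho^2\ln\rho\le C\ln M$. ∎

**Remark 2.** If features in different groups are orthogonal, the problem splits into $K$ single-group problems, and Theorems 1 and 4 bound the excess risk by $CK\sqrt{\ln M}$. For a fixed number of groups, the doubling thus requires correlation between groups.

## 5 Algorithms

### 5.1 Choosing the signs with a penalty

The exact algorithm PartLS-opt of [1] keeps, among the $2^K$ fits, the one with the smallest residual. In Section 3 the wrong signs win because they leave more coefficients free to fit the noise. Algorithm 1 solves the same subproblems, but rewards each coefficient that equals zero.

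**Algorithm 1.** Penalized choice of the signs.

```
function PartLS-pen(X, y, P, σ, λ)
  for b in {-1,1}^K
    w[b] = argmin of ‖Xw − y‖² over w in O_b
    score[b] = ‖X w[b] − y‖² − λ σ² count_zeros(w[b])
  end
  return w[argmin(score)]
end
```

The output lies in $S$, so it has the usual description in terms of $\alpha$ and $\beta$. Fix $b^\star$ with $w^\star\in O_{b^\star}$, and let $R^\star\le M$ be the risk of the fit that is told the signs $b^\star$.

**Theorem 5.** *Let $0<t\le1/2$ and $\lambda=(2-t)/(1+t)$. For every design and every $w^\star\in S$, the risk of PartLS-pen is at most*
$$M-(1-2t)(M-R^\star)+\frac{2\ln2}{t}K.$$
*In particular, for $\lambda=1$ it is less than $M+3K$.*

*Proof.* Apply Lemma 2 with $v=\theta$ to each $b$, and let $V_b$ be the exponent in (3). By Jensen's inequality, $\mathbb E\max_bV_b\le\ln\sum_b\mathbb Ee^{V_b}\le K\ln2$. Since $\ln(1+t)\ge t-t^2/2$, the loss of fit $b$ satisfies
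$$\|g-e_b\|^2=\|g\|^2+\|e_b\|^2-2\langle g,e_b\rangle\le\|g\|^2+\tfrac2tV_b+(1+t)(\|e_b\|^2-\lambda z_b).$$
The algorithm minimizes the last term over $b$. Writing $a=\mathbb E\|e_{b^\star}\|^2$ and $\bar z=\mathbb Ez_{b^\star}$, its risk is therefore at most
$$M+\tfrac2tK\ln2+(1+t)a-(2-t)\bar z.$$
Since $\theta\in XO_{b^\star}$, we have $\|e_{b^\star}\|^2\le\langle g,e_{b^\star}\rangle$. Lemma 2 then gives $a\le\bar z$ and $M-R^\star=2\bar z-a$. The proof is completed by the identity
$$(2-t)\bar z-(1+t)a=(1-2t)(2\bar z-a)+3t(\bar z-a).\qquad∎$$

Any fixed fraction, less than one, of the gain from knowing the signs can thus be kept at a cost of order $K$.

### 5.2 The cost of returning a partitioned model

We now show that a cost of order $K$ comes from the form of the output, whatever the algorithm.

**Theorem 6.** *There are $c>0$ and $K_0$ such that every partition with $K\ge K_0$ admits a design with the following property: every estimator with values in $S$ has risk at least $M+cK$ at some $w^\star\in S$.*

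*Proof.* We bound the Bayes risk under a suitable prior. If estimates must lie in a closed set $T$, the Bayes risk is the expected posterior variance plus the expected squared distance of the posterior mean from $T$.

We start in one dimension. Let the mean be uniform on $\{0,\dots,J\}$, and let
$$T=\mathbb R\setminus\bigcup_{k=1}^J(k-1+\nu,\,k-\nu).$$
When $i$ and $J-i$ tend to infinity, the posterior mean at the observation $i+g$, minus $i$, tends to
$$\frac{\sum_{k\in\mathbb Z}k\,\phi(k-g)}{\sum_{k\in\mathbb Z}\phi(k-g)}.$$
This function of $g$ is strictly increasing and, by symmetry, fixes the half-integers. For $\nu=0$, the error of the Bayes rule therefore tends almost surely to the integer nearest to $g$. Its second moment is at least $2Q(1/2)+6Q(3/2)>1.01$. By Fatou's lemma and continuity in $\nu$, we can fix $J$ and $\nu\in(0,1/2)$ for which the Bayes risk exceeds $1.01$.

Next consider a collection of at least $J$ groups, with $M'$ features in total. For $k\le J$, assign the function $x-k+\nu$ to one feature of group $k$, and $x-k+1-\nu$ to its other features. Assign the constant $1$ to all features of any further groups. The slice of this map is $T$, and none of its components vanishes at an integer.

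Use the design $X_\epsilon$ of Section 3.2. After a known translation of the data, the possible means and the allowed estimates form the set $T_\epsilon\subset\mathbb R^{M'}$. Give the first coordinate the prior above. Give the others independent uniform priors on an interval so long that their expected posterior variances sum to at least $M'-1.001$.

For small $\epsilon$ this prior is supported in $T_\epsilon$. The posterior does not depend on $\epsilon$, and all limit points of the sets $T_\epsilon$ lie in $T\times\mathbb R^{M'-1}$. By Fatou's lemma, the Bayes risk is at least $M'+0.005$ for some $\epsilon>0$.

Finally, let $K\ge K_0=J$. Split the groups into $\lfloor K/J\rfloor$ such collections, and take the block-diagonal design with the product prior. The Bayes risks add up to at least $M+0.005\lfloor K/J\rfloor$. ∎

## 6 Conclusions

In this paper we determined how much a correct partition can cost. With one group, PartitionedLS can lose to least squares by an unbounded amount, but only of order $\sqrt{\ln M/\ln\ln M}$. With $2\le K=o(M)$ groups, its worst-case risk is asymptotically twice that of least squares. Almost all of this loss comes from choosing the signs by the residual alone. A penalized choice reduces the excess to order $K$, which is the least possible for a model of this form.

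Some questions remain. When $K$ is proportional to $M$, our bounds place the risk ratio between $3/2-o(1)$ and $3$ without identifying its limit. Algorithm 1 uses the noise level, and we have not analyzed the effect of estimating it. Lastly, our results concern the worst case over fixed designs of full rank. They do not cover prediction at new design points or under-determined problems such as the Limpet dataset of [1].
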